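# When Can Preconditioning Beat Early Stopping?

Claude

*Autonomous unpublished manuscript*

## Abstract

Amari et al. showed that, when least squares is trained to convergence, natural gradient descent (NGD) can generalize better than gradient descent (GD) under label noise, misspecification or misaligned signal. We determine how much of this advantage remains once GD may stop early. Let $R$ be the risk of optimally stopped GD on $n$ Gaussian samples with noise variance $\sigma^2$ and signal-to-noise ratio (SNR) at most $n^2$. For every covariance and every teacher, we prove that every preconditioner between GD and NGD has risk at least $c\min\{R,\sigma\sqrt R\}$ at all times, where $c$ is universal. A matching example shows that the largest possible gain from such preconditioning is of order $1+\sqrt{\mathrm{SNR}}$. A large gain therefore requires clean labels, which reverses the picture at convergence. If GD receives $\Delta\in[20,n]$ extra samples, the largest gain over all noise levels is of order $n/\Delta$. Among the powers $\Sigma^{-\alpha}$ of the covariance, our lower bound holds exactly when $\alpha\in[0,1]$.

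## 1 Introduction

Second-order optimizers are designed to shorten training, but they also change which predictor is learned. A basic model for this effect is preconditioned gradient flow on the squared loss,

$$\frac{d\theta_P(t)}{dt}=\frac1n PX^\top\big(y-X\theta_P(t)\big),\qquad \theta_P(0)=0. \tag{1}$$

The choice $P=I$ is GD. The choice $P=\Sigma^{-1}$, the inverse population covariance, is NGD [2].

Amari et al. [1] computed the risk of the limit $\theta_P(\infty)$ in overparameterized regression. They found three factors that favor NGD: label noise, misspecification, and misalignment between signal and features. They also showed that preconditioners between GD and NGD, such as damped inverses and fractional powers, can improve on both. At convergence, the ratio between the risks of GD and NGD can be arbitrarily large [8].

GD has its own way to control variance, which is to stop early. In [1, Section 4.2] the early-stopped bias is compared for two particular priors, and a fuller comparison is left open. We ask how large the benefit of preconditioning can be, on any instance, when both methods are stopped at their best time. The answer has three parts.

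1. **Label Noise and Misspecification.** At bounded SNR, or whenever the preconditioned risk is below $\sigma^2$, no preconditioner between GD and NGD gains more than a constant factor. In particular, none improves a rate of convergence.
2. **Misalignment.** A misaligned teacher with nearly clean labels allows a gain of order $\sqrt{\mathrm{SNR}}$, and no instance allows more.
3. **Sample Size.** With $\Delta$ extra samples, GD comes within a factor $O(n/\Delta)$ of all these preconditioners at every noise level. This is also sharp.

Section 3 states the main lower bound and the matching example. Section 4 treats extra samples and preconditioners outside the class. All proofs are in Appendix A.

## 2 Background and Related Works

**Generalization of Preconditioned Updates.** Oravkin and Rebeschini [8] extended the variance optimality of NGD to all interpolants and found the best response-linear interpolant. Wadia et al. [11] showed that whitening can harm generalization. For single-pass SGD, where the number of updates is limited, flattening the spectrum does improve the risk [9, 12]. In kernel regression it reduces the number of iterations [1, 7]. We place no limit on training time, so our results concern only the statistical effect.

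**Instance-wise Risk Comparisons.** Ali et al. [3] compared gradient flow with ridge regression. Building on [4, 10], Wu et al. [13] proved that early-stopped GD matches ridge regression up to a constant on every instance with bounded SNR. We adopt their notion of comparison. Kim et al. [6] proved that principal component regression dominates all monotone spectral filters, and gave risk bounds for GD that are tight at bounded SNR. Cheng [5] gave dimension-free approximations to the risk of analytic filters.

These works compare filters of one sample covariance, whereas a population preconditioner changes the matrix being filtered. Our estimates away from the interpolation threshold (Lemmas 7(b) and 8) are of the type found in [4, 6, 10, 13], and we do not claim their form as new. We prove them because we need versions that hold in expectation without remainder terms. The new ingredients are the choice of stopping time that transfers risk between two spectra, and a bias lower bound that stays sharp near the threshold (Lemma 9). The regime near the threshold can be ignored at bounded SNR, but it determines the largest gain.

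## 3 Risk of Early-Stopped Preconditioned Flow

We observe $y=X\theta^*+\varepsilon$ with $X\in\mathbb R^{n\times d}$, and assume the following.

- **(A1) Gaussian Design:** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The noise is independent of $X$, with mean zero and covariance $\sigma^2I$.
- **(A2) Between GD and NGD:** In some orthonormal basis, $\Sigma=\mathrm{diag}(\lambda_i)$ and $P=\mathrm{diag}(p_i)$, with
$$\lambda_1\ge\dots\ge\lambda_d,\qquad 0<p_1\le\dots\le p_d,\qquad p_1\lambda_1\ge\dots\ge p_d\lambda_d.$$

(A2) says that $P$ flattens the spectrum without reversing its order. It covers NGD and all three interpolation schemes of [1], namely $\alpha\Sigma^{-1}+(1-\alpha)I$, $(\alpha\Sigma+(1-\alpha)I)^{-1}$ and $\Sigma^{-\alpha}$ for $\alpha\in[0,1]$. It also covers clipping the top population eigenvalues, in the manner of [7]. We assume nothing about $d$, the condition number or the teacher.

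Write
$$R_P(t)=\mathbb E\|\theta_P(t)-\theta^*\|_\Sigma^2=B_P(t)+V_P(t),$$
where the expectation is over $X$ and $\varepsilon$. The bias $B_P$ is the risk when $\varepsilon=0$, and the variance $V_P$ is the risk when $\theta^*=0$. Let $R_P^{\rm opt}=\inf_{t\ge0}R_P(t)$, and let $\rho=\|\theta^*\|_\Sigma^2/\sigma^2$ be the SNR. The constants $c,C$, and those hidden in $\lesssim$, are positive and universal.

### 3.1 The Lower Bound: Early Stopping Replaces Preconditioning

The first theorem matches a point on the preconditioned path with a point on the GD path.

**Theorem 1.** *Assume (A1-2), fix $t\ge0$, and let $v=V_P(t)/\sigma^2$. If $1+v\le cn$, then there is a time $\tau$, depending only on $(n,\Sigma,P,t)$, such that for every teacher*
$$V_I(\tau)\le C\,V_P(t),\qquad B_I(\tau)\le C(1+v)\,B_P(t).$$

A preconditioner can thus be far ahead of GD only at a time when it strongly amplifies label noise. Since $v\le R_P(t)/\sigma^2$, this gives a bound in terms of the risks alone.

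**Corollary 2.** *Assume (A1-2), $n\ge C$, $\sigma>0$ and $\rho\le n^2$. Then*
$$R_P^{\rm opt}\ \ge\ c\min\Big\{R_I^{\rm opt},\ \sigma\sqrt{R_I^{\rm opt}}\Big\},\qquad\text{and hence}\qquad R_I^{\rm opt}\le C(1+\sqrt\rho)\,R_P^{\rm opt}.$$

The bound holds even if $P$ and $t$ are tuned with knowledge of $\Sigma$, $\theta^*$ and $\sigma$.

**Misspecification.** In the unobserved-features model of [1], the teacher has an extra centered component of variance $\sigma_c^2$, independent of the observed features. It can be absorbed into $\varepsilon$, and it adds $\sigma_c^2$ to the risk of both methods. Our results then apply with noise variance $\sigma^2+\sigma_c^2$, so misspecification lowers the bound on the gain.

**Remark.** The time $\tau$ does not depend on $\theta^*$, so Theorem 1 can be averaged over any prior. Also, the risk depends on $(P,\Sigma,\theta^*)$ only through $P\Sigma$ and $\Sigma^{1/2}\theta^*$. The same results therefore hold with $(I,P)$ replaced by $(\Sigma^{-\alpha},\Sigma^{-\beta})$ for any $\alpha\le\beta\le1$.

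### 3.2 The Matching Example: Clean Labels and Misalignment

One weak feature that carries all the signal is enough to attain the bound.

**Proposition 3.** *For every $1\le\rho\le n^2$ there is an instance with SNR $\rho$ and $d=n+\lceil n/\sqrt\rho\,\rceil+2$ such that*
$$R_I^{\rm opt}\ge\tfrac14\sigma^2\rho,\qquad R_{\Sigma^{-1}}^{\rm opt}\le5\sigma^2\sqrt\rho.$$
*In every larger dimension the same holds for a damped NGD, with $6$ in place of $5$.*

Together with Corollary 2, this shows that for $n\ge C$ and $0<\rho\le n^2$,
$$\sup\ \frac{R_I^{\rm opt}}{R_P^{\rm opt}}\ \asymp\ 1+\sqrt\rho.$$
The supremum is over all instances with SNR $\rho$ and all $P$ satisfying (A2).

## 4 Scope of the Comparison

### 4.1 Trading Preconditioning for Samples

In Proposition 3 the number of features being fitted is close to $n$. The next theorem shows that every large gain is similarly sensitive to the sample size. Write $R^{\rm opt}_P[n]$ for the optimal risk with $n$ samples.

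**Theorem 4.** *Assume (A1-2) and $20\le\Delta\le n$. For every teacher and every $\sigma\ge0$,*
$$R_I^{\rm opt}[n+\Delta]\le C\,\frac n\Delta\,R_P^{\rm opt}[n].$$
*For each such $n$ and $\Delta$, there is an instance on which $R_I^{\rm opt}[n+\Delta]\ge\frac n{8\Delta}R_{\Sigma^{-1}}^{\rm opt}[n]>0$.*

In particular, GD with twice the data matches the whole class up to a constant, even without noise.

### 4.2 Beyond the Range from GD to NGD

Neither monotonicity condition on $P$ in (A2) can be dropped, and the comparison cannot be reversed.

**Proposition 5.** *Let $P=\Sigma^{-\alpha}$ and $n\ge20$.*

*(a) If $\alpha\notin[0,1]$, some instance with $\rho=1$ has $R_I^{\rm opt}\ge cn\,R_P^{\rm opt}$.*

*(b) If $\alpha\in(0,1]$, some instance with $\rho=1$ has $R_P^{\rm opt}\ge cn\,R_I^{\rm opt}$.*

These examples use one spike and a long flat tail, as do the hard instances for GD in [13].

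## 5 Discussion and Conclusion

We determined, up to universal constants, how much a preconditioner between GD and NGD can improve on early-stopped GD. At unit SNR it can gain only a constant and can lose a factor of order $n$. The unbounded advantage of NGD at convergence under noisy labels therefore comes from running GD too long. The advantage that remains needs clean labels and disappears, up to a constant, when GD is given twice the data.

Our bounds leave room for constant-factor gains, such as those plotted in [1], and they do not affect the savings in iterations. The proofs use Gaussian features, continuous time and a fixed preconditioner. We do not know the best constants, or whether the condition $\rho\le n^2$ in Corollary 2 is needed.

## References

[1] S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu, J. Xu. When does preconditioning help or hurt generalization? arXiv:2006.10732.

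[2] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

[3] A. Ali, J. Z. Kolter, R. J. Tibshirani. A continuous-time view of early stopping for least squares. arXiv:1810.10082.

[4] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[5] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[6] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

[7] S. Ma, M. Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. *NeurIPS*, 2017.

[8] E. Oravkin, P. Rebeschini. On optimal interpolation in linear regression. arXiv:2110.11258.

[9] J. Su, D. Zou, C. Wu. Improving implicit regularization of SGD with preconditioning for least square problems. arXiv:2403.08585.

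[10] A. Tsigler, P. L. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

[11] N. Wadia, D. Duckworth, S. Schoenholz, E. Dyer, J. Sohl-Dickstein. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. *ICML*, 2021.

[12] H. Wan, C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.

[13] J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.

## A Proofs and Derivations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We write $U\preccurlyeq U'$ if, for each $\delta>0$, there is $C_\delta$ depending only on $\delta$ such that $\mathbb P(U\le C_\delta U')\ge1-\delta$. This relation is transitive.

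Suppose $U=\sum_l c_l\zeta_l^2$, where the $\zeta_l$ are i.i.d. standard normal and the $c_l\ge0$ are independent of them. Then
$$U\preccurlyeq\textstyle\sum_l c_l\preccurlyeq U,\qquad \|U\|_p\lesssim\big\|\sum_l c_l\big\|_p\quad(1\le p\le4). \tag{2}$$
The upper bounds follow from the Markov and Minkowski inequalities. For the lower bound, condition on the $c_l$ and normalize their sum to one. Then $\mathbb Ee^{-sU}\le(1+2s)^{-1/2}$, which gives $\mathbb P(U\le\delta)\le\sqrt{e\delta}$.

### A.1 Setup and Basic Identities

**Whitening.** The case $t=0$ is trivial, so let $t>0$. Put $Z=X\Sigma^{-1/2}$, with independent standard Gaussian columns $z_j$, and put $u=\Sigma^{1/2}\theta^*$. Define
$$W=\tfrac tnP\Sigma=\mathrm{diag}(w_j),\quad K=ZWZ^\top,\quad S=W^{1/2}Z^\top ZW^{1/2},\quad g(x)=\frac{1-e^{-x}}x.$$
Solving (1) gives $\Sigma^{1/2}\theta_P(t)-u=-Au+M\varepsilon$, where
$$M=WZ^\top g(K),\qquad A=e^{-WZ^\top Z}=W^{1/2}e^{-S}W^{-1/2}.$$
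Flipping the signs of columns of $Z$ shows that $\mathbb EA^\top A$ is diagonal. Hence
$$R_P(t)=\sum_ju_j^2b_j+\sigma^2v,\qquad b_j=\mathbb E|Ae_j|^2,\qquad v=\mathbb E\|M\|_F^2. \tag{3}$$
The numbers $b_j$ and $v$ depend only on $n$ and the *weights* $w_i$. Set $w_i=0$ for $i>d$, and let
$$T_k=\sum_{i>k}w_i,\qquad Q_k=\sum_{i>k}w_i^2.$$

**One coordinate.** Let $M_j=w_jg(K)z_j$ be the $j$th row of $M$. Let $M^{(j)}$ be the matrix $M$ computed with $w_j$ set to zero. Define
$$K_j=K-w_jz_jz_j^\top,\qquad G_j=(I+K_j)^{-1},\qquad q_j(\eta)=\eta\,z_j^\top(\eta I+K_j)^{-1}z_j.$$
The function $q_j(\eta)$ is nondecreasing. Write $q_j=q_j(1)$ and $a_j=(1+w_jq_j)^{-1}$.

Let $\nu_j$ be the spectral measure of $S$ at $e_j$. Put $\phi_j(s)=\int e^{-sx}d\nu_j(x)$ and $\phi_j=\phi_j(1)=A_{jj}$. A Schur complement and the identity $MM^\top=W^{1/2}Sg(S)^2W^{1/2}$ give
$$\int\frac{d\nu_j(x)}{\eta+x}=\frac1{\eta+w_jq_j(\eta)},\qquad |M_j|^2=w_j\int xg(x)^2\,d\nu_j(x). \tag{4}$$

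We have $1\le(1+x)g(x)\le2$, $(I+K)^{-1}z_j=a_jG_jz_j$ and $|G_jz_j|^2\le q_j$. Therefore
$$\frac{(1-a_j)^2}{|z_j|^2}\le|M_j|^2\le4w_j^2a_j^2|G_jz_j|^2\le4\min\Big\{\frac1{q_j},\ w_j,\ w_j^2|z_j|^2\Big\}. \tag{5}$$

The minimum of $(1-xh)^2+\eta xh^2$ over $h\in\mathbb R$ is $\eta/(\eta+x)$. Take $h=g(x)$, use $e^{-2x}\le e^{-x}$, and integrate against $w_j\nu_j$. This gives
$$w_j\phi_j+\eta|M_j|^2\ \ge\ \frac{\eta}{\eta/w_j+q_j(\eta)}\qquad\text{for all }\eta>0. \tag{6}$$
When $K_j$ is invertible, letting $\eta\to0$ and then applying Jensen's inequality yields
$$\phi_j\ge\big(1+w_jz_j^\top K_j^{-1}z_j\big)^{-1},\qquad b_j\ge\big(1+w_j\,\mathbb E\,\mathrm{tr}K_j^{-1}\big)^{-2}. \tag{7}$$

Finally, $w_jA_{ij}=w_iA_{ji}$, $\phi_j\ge(e^{-2S})_{jj}=\sum_i(w_i/w_j)A_{ji}^2$, and $\phi_j\ge e^{-w_j|z_j|^2}$. Since $\sqrt{b_j}\ge\mathbb E\phi_j$, we obtain
$$b_j=\sum_i\frac{w_i^2}{w_j^2}\mathbb EA_{ji}^2,\qquad \sqrt{b_j}\ge\sum_i\frac{w_i}{w_j}\mathbb EA_{ji}^2,\qquad b_j\ge e^{-2nw_j}. \tag{8}$$

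The next lemma says that the unlearned part of feature $j$ acts on the other features like label noise. Let $(\mu_l,\xi_l)$ be orthonormal eigenpairs of $K_j$, chosen as a function of the other columns. Put $\zeta_l=\xi_l^\top z_j$ and
$$Y_{ij}=\sum_l\zeta_l^2\big(\xi_l^\top M_i^{(j)}\big)^2.$$

**Lemma 6.** *For $i\ne j$,*
$$\mathbb E[\phi_j^2Y_{ij}]\le\mathbb EA_{ij}^2\le64\,\mathbb E[a_j^2Y_{ij}].$$
*Moreover,*
$$\phi_j\le2a_je^{-w_j|z_j|^2/2}+8a_j\frac{z_j^\top K_jG_jz_j}{|z_j|^2}.$$

**Proof.** The $j$th coordinate of $e^{-sWZ^\top Z}e_j$ is $\phi_j(s)$. By variation of constants, its $i$th coordinate is $-w_iz_i^\top\psi_s(K_j)z_j$, where
$$\psi_s(x)=\int_0^se^{-(s-s')x}\phi_j(s')\,ds'.$$
Since $\phi_j(s)$ is nonincreasing, $\psi_1\ge\phi_jg$.

For $s\in[\frac12,1]$ and $x\ge x'\ge0$,
$$\int_0^se^{-(s-s')x-s'x'}ds'\le e^{-x'/2}g(x-x')\le\frac{2e^{-x'/2}(1+x')}{1+x}\le\frac8{(1+x)(1+x')}.$$
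The first and last expressions are symmetric in $x$ and $x'$, so the bound holds for all $x,x'\ge0$. Integrating against $\nu_j(dx')$ gives $\psi_s(x)\le8a_j/(1+x)\le8a_jg(x)$.

By (4), $\nu_j$ is determined by the $\mu_l$ and $\zeta_l^2$. Condition on the other columns and on the $\zeta_l^2$, and average over the independent signs of the $\zeta_l$. The conditional mean of $A_{ij}^2$ is
$$w_i^2\sum_l\zeta_l^2\,\psi_1(\mu_l)^2(\xi_l^\top z_i)^2.$$
Since $\xi_l^\top M_i^{(j)}=w_ig(\mu_l)\xi_l^\top z_i$, the first claim follows.

For the second claim, the $j$th coordinate satisfies
$$\phi_j'(s)=-w_j|z_j|^2\phi_j(s)+w_jz_j^\top K_j\psi_s(K_j)z_j.$$
Integrate over $[\frac12,1]$, using the bound on $\psi_s$ and $\phi_j(\frac12)\le2a_j$. ∎

### A.2 Bounds on the Bias and Variance

The auxiliary Lemmas 10–12 used here are proved in Appendix A.6.

**Lemma 7.** *Let $k\ge0$, $m=n-k\ge10$ and $T_k\le1$. The weights need not be ordered.*

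*(a) We have $v\lesssim n/m$, and $b_j\lesssim\frac nm\min\{1,(mw_j)^{-2}\}$ for all $j$.*

*(b) If $k\le n/2$, then $v\lesssim k/n+nQ_k$. If also $k\ge1$, then*
$$b_j\lesssim e^{-nw_j/2}+\frac{k/n+nQ_k+T_k^2}{(nw_j)^2}.$$

**Proof.** Let $\omega=k/m+\min\{T_k,nQ_k\}$. By (5) and Lemma 10, both $\|M\|_F^2$ and $\|M^{(j)}\|_F^2$ have $L^2$ norm $\lesssim\omega$. This proves the variance bounds.

Lemma 10 also gives $\|a_j\|_4\lesssim\min\{1,(mw_j)^{-1}\}$. By Lemma 6, Cauchy–Schwarz and (2),
$$\sum_{i\ne j}\mathbb EA_{ij}^2\lesssim\|a_j\|_4^2\,\omega.$$
Since $\phi_j\le a_j$ and $1+\omega\lesssim n/m$, part (a) follows.

For (b), it remains to bound $\mathbb E\phi_j^2$ using the second claim of Lemma 6. We have
$$\mathrm{tr}(K_jG_j)=\sum_{i\ne j}w_iz_i^\top G_jz_i\le k+\sum_{i>k}w_i|z_i|^2.$$
The length and direction of $z_j$ are independent, so (2) gives
$$\big\|z_j^\top K_jG_jz_j/|z_j|^2\big\|_4\lesssim k/n+T_k.$$
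Since $\mathbb P(|z_j|^2<n/2)\lesssim n^{-2}$, we also have
$$\mathbb E\big[a_j^2e^{-w_j|z_j|^2}\big]\lesssim e^{-nw_j/2}+\|a_j\|_4^2/n.$$
Combining these estimates proves (b). ∎

**Lemma 8.** *Let $n\ge20$ and $w_1\ge w_2\ge\cdots$. Let $\kappa>0$ be the unique solution of*
$$1+\sum_i\min\{w_i,\kappa\}=48n\kappa,$$
*and let $k$ be the number of weights exceeding $\kappa$.*

*(a) If $k>n/2$, then $v\gtrsim1$.*

*(b) If $k\le n/2$, then $b_j\gtrsim1$ for $j>k$, and*
$$v\gtrsim\frac kn+\frac{nQ_k}{(1+T_k)^2},\qquad b_j\gtrsim\frac{T_k^2+nQ_k}{(nw_j)^2}\quad(j\le k).$$

**Proof.** (a) Let $k'=\lfloor n/2\rfloor$. The function $x\mapsto(1+\sum_i\min\{w_i,x\})/x$ is decreasing and $w_{k'}>\kappa$, so $1+T_{k'}\le48nw_{k'}$. Lemma 10 gives $w_jq_j\succcurlyeq1$ for $j\le k'$. By (5), $n|M_j|^2\succcurlyeq1$ for these $j$. Taking expectations and summing gives $v\gtrsim1$.

(b) Here $1+T_k=(48n-k)\kappa\asymp n\kappa$. Lemma 10 and (5) give
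$$n|M_j|^2\succcurlyeq\min\{1,w_j/\kappa\}^2. \tag{9}$$
This proves the variance bound. The same argument gives (9) for $M_j^{(i)}$ when $i\ne j$.

We next show that $\mathbb E\,\mathrm{tr}\,G_i\le1/(8\kappa)$. If $24n\kappa\le1$, this follows from $\mathrm{tr}\,G_i\le n$. Otherwise $\sum_{l\ne i}\min\{w_l,\kappa\}\ge22n\kappa$. Lemma 11(c), with $11n$ weights equal to $\kappa$, and Lemma 11(b) then give
$$\mathbb E\,\mathrm{tr}\,G_i\le\mathbb E\,\mathrm{tr}K_i^{-1}\le\frac n{\kappa(10n-1)}\le\frac1{8\kappa}.$$

For $k<i\le d$ we have $1-\phi_i\le2(1-a_i)\le2\kappa q_i$, and the right side has mean at most $1/4$. Hence $\phi_i\ge\frac12$ with probability at least $\frac12$, and $b_i\ge\frac18$.

For $j\le k<i\le d$, (2) and (9) give $Y_{ji}\succcurlyeq|M_j^{(i)}|^2\succcurlyeq1/n$. Lemma 6 now yields $\mathbb EA_{ji}^2\gtrsim1/n$. Substituting into the first two formulas of (8) completes the proof. ∎

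The following lemma handles the regime near the interpolation threshold. The parameter $r$ measures the distance to the threshold.

**Lemma 9.** *There is a universal $c_1\in(0,\frac12]$ with the following property. Let $r\ge10$ and $\Gamma>0$ satisfy*
$$\mathbb Eq_j(\eta)\le r+2+\sqrt{\eta\Gamma}\qquad\text{for all }\eta>0.$$
*Suppose that either (i) $r\le c_1n/(1+v)$, or (ii) $\mathbb E\,\mathrm{tr}K_j^{-1}\le2\Gamma/r$. Then*
$$b_j\gtrsim\min\Big\{1,\frac{nr}{\Gamma^2w_j^2}\Big\}.$$

**Proof.** *Step 1: reduction to a bound in probability.* Let $Y=\sum_{i\ne j}Y_{ij}$. Lemma 6 gives $b_j\ge\mathbb E[\phi_j^2(1+Y)]$. By (2) and Lemma 12,
$$1+Y\succcurlyeq1+\|M^{(j)}\|_F^2\succcurlyeq1+n|M_j|^2.$$
It therefore suffices to show that, with probability at least $\frac12$,
$$\phi_j^2\big(1+n|M_j|^2\big)\gtrsim\min\Big\{1,\frac{nr}{\Gamma^2w_j^2}\Big\}. \tag{10}$$

*Step 2: the case of small $|M_j|$.* For integers $l\ge0$, put $\eta_l=8^lr^2/\Gamma$ and $D_l=44\cdot4^lr$. Then
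$$\sum_{l\ge0}\frac{\mathbb Eq_j(\eta_l)}{4^lr}\le3\sum_{l\ge0}2^{-l/2}<11.$$
So the event $\mathcal E$ that $q_j(\eta_l)\le D_l$ for all $l$ has probability at least $\frac34$.

Suppose that $\mathcal E$ holds and $|M_j|^2\le1/(4D_0)$. Since $M_j\ne0$ almost surely, there is $l\ge0$ with
$$\frac1{16D_l}<|M_j|^2\le\frac1{4D_l}.$$
Apply (6) with $\eta=\min\{\eta_l,D_lw_j\}$. Its denominator is at most $2D_l$, so $w_j\phi_j\ge\eta/(4D_l)$. Thus
$$\phi_j\ge\min\Big\{\frac14,\ \frac{2^lr}{176\,\Gamma w_j}\Big\}.$$
As $|M_j|^2\gtrsim4^{-l}/r$, this gives (10).

*Step 3: conclusion.* Under (i), Lemma 12 shows that $|M_j|^2\le1/(4D_0)$ with probability at least $\frac34$, provided $c_1$ is small enough. Intersecting this event with $\mathcal E$ proves the claim.

Under (ii), Markov's inequality and (7) give $\phi_j\gtrsim\min\{1,r/(\Gamma w_j)\}$ with probability at least $\frac34$. Intersect this event with $\mathcal E$. If $|M_j|^2>1/(4D_0)$, then (10) is immediate. Otherwise Step 2 applies. ∎

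### A.3 Proof of Theorem 1 and the Upper Bound in Theorem 4

We prove both results together. The preconditioned flow has $n$ samples and weights $w_i$. GD has $N$ samples, and we set
$$(N,r_0)=\begin{cases}\big(n,\ \lfloor c_1n/(1+v)\rfloor\big)&\text{for Theorem 1},\\ \big(n+\Delta,\ \lfloor\Delta/2\rfloor\big)&\text{for Theorem 4}.\end{cases}$$
Taking $c\le c_1/10$ ensures $r_0\ge10$ and $n\ge20$ in both cases. Primes denote quantities for GD.

By (A2), $w_i$ is nonincreasing and $w_i/\lambda_i$ is nondecreasing. The weights of GD are an arbitrary positive multiple of $(\lambda_i)$. Hence, for every $k\ge0$ and $L>0$, some stopping time gives
$$w_i'\ge Lw_i\quad(i\le k),\qquad w_i'\le Lw_i\quad(i>k). \tag{11}$$
To see this, choose the multiple so that equality holds at index $\min\{\max\{k,1\},d\}$. We split into the two cases of Lemma 8.

**Case 1: the index $k$ of Lemma 8 is at most $n/2$.** We show that $v'\lesssim v$ and $b_j'\lesssim b_j$ for all $j$.

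If $T_k=0$, take $L$ large in (11). Lemma 7 gives $v'\lesssim k/n\lesssim v$, and $b_j'\to0$ as $L\to\infty$. This suffices because each $b_j$ is positive.

Otherwise use (11) with
$$1/L=\max\Big\{T_k,\ \min\big\{\tfrac14,\ n\sqrt{Q_k/k}\big\}\Big\},$$
where the inner minimum is $\frac14$ if $k=0$. Then $T_k'\le1$, so Lemma 7 applies with $N\in[n,2n]$ samples.

The variance satisfies $v'\lesssim k/n+nL^2Q_k$. By the choice of $L$, either $nL^2Q_k\le k/n$ or $1/L\gtrsim1+T_k$. In both cases Lemma 8(b) gives $v'\lesssim v$.

For $j>k$ we have $b_j'\lesssim1\lesssim b_j$. For $j\le k$, the choice of $L$ gives $k/(nL^2)\le T_k^2+nQ_k$, and so
$$b_j'\lesssim e^{-nLw_j/2}+\frac{T_k^2+nQ_k}{(nw_j)^2}.$$
The second term is $\lesssim b_j$ by Lemma 8(b). If $L\ge4$, the first term is at most $b_j$ by (8). If $L<4$, then $L=1/T_k$, and the first term is $\lesssim T_k^2/(nw_j)^2\lesssim b_j$.

**Case 2: that index exceeds $n/2$.** Now $v\gtrsim1$. We show that some stopping time gives
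$$v'\lesssim n/r_0,\qquad b_j'\lesssim(n/r_0)\,b_j\quad\text{for all }j. \tag{12}$$
This suffices by (3), since $n/r_0\lesssim1+v\lesssim v$ for Theorem 1, and $n/r_0\lesssim n/\Delta$ for Theorem 4.

*Step 1: choosing the stopping time.* For $1\le m\le N$ define
$$\kappa_m=\max\{w_{N-m+1},\ T_{N-m}/(8m)\}.$$
Let $r$ be the smallest integer in $[r_0,N]$ such that $\kappa_m\le w_{N-m}$ whenever $r\le m<N$. Let $m_*$ attain
$$\Theta=\min_{r\le m\le N}\kappa_m^2/m.$$
We use (11) with $k=N-m_*$. If $\Theta=0$, then $T_k=0$, and a large $L$ gives (12) by Lemma 7(a).

Assume now that $\Theta>0$, and take $L=1/(8m_*\kappa_{m_*})$, so that $T_k'\le1$. Note that $w_j\le\kappa_{m_*}$ for $j>k$. Lemma 7(a) therefore gives $v'\lesssim N/m_*\lesssim n/r_0$ and, for all $j$,
$$b_j'\lesssim\frac N{m_*}\min\Big\{1,\frac{\kappa_{m_*}^2}{w_j^2}\Big\}\le\frac Nr\min\Big\{1,\frac{r\Theta}{w_j^2}\Big\}. \tag{13}$$

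*Step 2: the matching lower bound.* We check the hypotheses of Lemma 9 with $\Gamma=5\sqrt{N/\Theta}$. By the definitions of $r$ and $\Theta$,
$$\sum_{i\le N-r}\frac1{w_i}\le\sum_{m=r}^{N-1}\frac1{\sqrt{m\Theta}}\le2\sqrt{N/\Theta}.$$
At least $N-r-1$ of these columns differ from column $j$. Applying Lemma 11(a) to $\max\{n-r-1,0\}$ of them gives $\mathbb Eq_j(\eta)\le r+2+\sqrt{\eta\Gamma}$. There are now three possibilities.

- Suppose $r=r_0$ and $N=n$. Then condition (i) holds by the definition of $r_0$.
- Suppose $r=r_0$ and $N=n+\Delta$. Then $N-r-1\ge n+r-1$. Lemma 11(b) gives $\mathbb E\,\mathrm{tr}K_j^{-1}\le\Gamma/(r-2)$, so condition (ii) holds.
- Suppose $r>r_0$. Minimality of $r$ gives $\kappa_{r-1}>w_{N-r+1}$, so $T_{N-r+1}>8(r-1)w_{N-r+1}$. Hence $T_{N-r}\ge7r\kappa_r$. The weights with index above $N-r$ are at most $\kappa_r$, and without $w_j$ they still sum to at least $6r\kappa_r$. By Lemma 11(c), we may replace them by $3r$ weights equal to $\kappa_r$. This leaves at least $n+2r-1$ columns. Their reciprocal weights sum to at most $2\sqrt{N/\Theta}+3r/\kappa_r\le\Gamma$. Lemma 11(b) again gives condition (ii).

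Lemma 9 yields $b_j\gtrsim\min\{1,r\Theta/w_j^2\}$. Together with (13), this proves (12). All choices depend only on the weights and sample sizes, so the stopping time does not depend on the teacher. ∎

### A.4 Proof of Corollary 2

Fix $t$ and let $R=R_P(t)\ge\sigma^2v$. If $1+v\le cn$, Theorem 1 gives $R_I^{\rm opt}\lesssim R+R^2/\sigma^2$.

Otherwise $R\gtrsim n\sigma^2$, provided $n\ge2/c$. Stopping GD at time zero gives $R_I^{\rm opt}\le\rho\sigma^2\le n^2\sigma^2\lesssim R^2/\sigma^2$.

In both cases $R\gtrsim\min\{R_I^{\rm opt},\sigma(R_I^{\rm opt})^{1/2}\}$. The second claim follows from $R_I^{\rm opt}\le\rho\sigma^2$. ∎

### A.5 Proofs of the Examples

For NGD the weights are equal. If $d\ge n+2$, then as $t\to\infty$,
$$b_j\to1-\frac nd,\qquad v\to\mathbb E\,\mathrm{tr}(ZZ^\top)^{-1}=\frac n{d-n-1}. \tag{14}$$

**Proof of Proposition 3.** Let $h=\lceil n/\sqrt\rho\,\rceil$, so that $d=n+h+2$. Take $\Sigma=\mathrm{diag}(1,\dots,1,\rho^{-1/2})$ and $u=\sigma\sqrt\rho\,e_d$.

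For GD at any positive time, $w_d\,\mathbb E\,\mathrm{tr}K_d^{-1}=\rho^{-1/2}n/h\le1$. Hence $b_d\ge\frac14$ by (7). For NGD, (14) gives
$$\frac{R_{\Sigma^{-1}}^{\rm opt}}{\sigma^2}\le\frac{\rho(h+2)}n+\frac n{h+1}\le2\sqrt\rho+\frac{3\rho}n\le5\sqrt\rho.$$

In larger dimension, append features with variance $\delta$ and no signal, and take $P=(\Sigma+\sqrt\delta I)^{-1}$. The bound for GD persists because $K_d$ only increases. As $\delta\to0$, we have $P\Sigma\to\mathrm{diag}(I_d,0)$. At any fixed time the risk is continuous in the weights, by dominated convergence. Taking $t$ large and then $\delta$ small finishes the proof. ∎

**Sharpness in Theorem 4.** Take $\sigma=0$, $N=n+\Delta$, $d=N+3$, $\Sigma=\mathrm{diag}(1,\dots,1,1/N)$ and $u=e_d$. With $N$ samples, GD has $w_d\,\mathbb E\,\mathrm{tr}K_d^{-1}=1$, so its risk is at least $\frac14$. With $n$ samples, the risk of NGD decreases to $(\Delta+3)/d\le2\Delta/n$. ∎

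**Proof of Proposition 5.** Take $\sigma=1$, $u=e_1$, $d\ge2n+3$ and $\Sigma=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$. The ratio $\omega=w_2/w_1$ equals $\epsilon$ for GD and $\epsilon^{1-\alpha}$ for $P$. We use two facts.

- If $(d-1)\omega\le1/n$, the optimal risk is $\lesssim1/n$. This is Lemma 7 with $k=1$, at the time when $w_1=1$.
- If $(d-1)\omega\ge2n$, the risk is at least $\frac14$ at all times. This follows from (7), since $w_1\,\mathbb E\,\mathrm{tr}K_1^{-1}=n/(\omega(d-n-2))\le1$.

For $\alpha<0$, take $\epsilon=2n/(d-1)$ and $d$ large. For $\alpha>1$, fix $d$ and take $\epsilon$ large. In both cases the first fact applies to $P$ and the second to GD.

For $0<\alpha\le1$, take $\epsilon=1/(n(d-1))$ and $d$ large. The first fact then applies to GD and the second to $P$. ∎

### A.6 Auxiliary Lemmas

**Lemma 10.** *For any nonnegative weights, any $j$, and any $k\ge0$ with $m=n-k\ge10$,*
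$$\|1/q_j\|_4\lesssim(1+T_k)/m.$$

**Proof.** Let $\Pi$ project onto an $m$-dimensional subspace orthogonal to $\{z_i:i\le k,\ i\ne j\}$, chosen as a function of these columns. Put $\xi=\Pi z_j/|\Pi z_j|$. Cauchy–Schwarz gives
$$\frac1{q_j}\le\frac{\xi^\top(I+K_j)\xi}{(\xi^\top z_j)^2}=\frac{1+\sum_{i>k,\,i\ne j}w_i(\xi^\top z_i)^2}{|\Pi z_j|^2}.$$
The numerator has $L^4$ norm $\lesssim1+T_k$. The denominator is an independent $\chi_m^2$ variable, and $\|1/\chi_m^2\|_4\lesssim1/m$ for $m\ge10$. ∎

**Lemma 11.** *Let $H=\sum_{i=1}^\ell\omega_iz_iz_i^\top$, with $\omega_i>0$ and $\sum_i1/\omega_i\le\Gamma$.*

*(a) If $\ell\le n$ and $\eta>0$, then $\mathbb E\,\mathrm{tr}\,\eta(\eta I+H)^{-1}\le n-\ell+1+\sqrt{\eta\Gamma}$.*

*(b) If $\ell\ge n+2$, then $\mathbb E\,\mathrm{tr}H^{-1}\le\dfrac{n\Gamma}{\ell(\ell-n-1)}$.*

*(c) Let $h$ be a positive integer. Suppose some of the weights are each at most $\kappa$ and sum to at least $2h\kappa$. Replacing them by $h$ weights equal to $\kappa$ does not decrease $\mathbb E\,\mathrm{tr}H^{-1}\in(0,\infty]$.*

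**Proof.** The case $\ell=0$ is trivial. With $\delta_i=1/\omega_i$,
$$x^\top(\eta I+H)^{-1}x=\min_{f\in\mathbb R^\ell}\Big\{\eta^{-1}\Big|x-\sum_if_iz_i\Big|^2+\sum_i\delta_if_i^2\Big\}.$$
So $\mathbb E\,\mathrm{tr}(\eta I+H)^{-1}$ is concave, nondecreasing and symmetric in $(\delta_i)$. It is therefore at most its value at $\delta_i=\Gamma/\ell$. Letting $\eta\to0$ and using the inverse Wishart mean proves (b).

For (a), let $Z_0=(z_1,\dots,z_\ell)$, $\beta=\eta\Gamma/\ell$ and $J=\beta(\beta I+Z_0Z_0^\top)^{-1}$. We have $\beta(n-\mathrm{tr}J)=\sum_iz_i^\top Jz_i$. Gaussian integration by parts in each column gives
$$\beta\,\mathbb E(n-\mathrm{tr}J)=\mathbb E\big[(\mathrm{tr}J)^2-(n-\ell+1)\,\mathrm{tr}J+\mathrm{tr}(J^2)\big].$$
The left side is at most $\beta\ell=\eta\Gamma$. Thus $x=\mathbb E\,\mathrm{tr}J$ satisfies $x^2\le(n-\ell+1)x+\eta\Gamma$, which proves (a).

For (c), greedily form $h$ disjoint groups, each with total weight in $[\kappa,2\kappa)$. The function $\mathbb E\,\mathrm{tr}H^{-1}$ is convex and symmetric in the nonnegative weights. Moving the total weight of a group onto one member therefore cannot decrease it. Lowering these $h$ weights to $\kappa$ and deleting the leftover ones cannot decrease it either. ∎

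**Lemma 12.** *For every $j$,*
$$n|M_j|^2\preccurlyeq1+\|M^{(j)}\|_F^2\qquad\text{and}\qquad n|M_j|^2\preccurlyeq1+v.$$

**Proof.** For $H\succ0$ let $\vartheta(H)=\mathrm{tr}(H^{-2})/(\mathrm{tr}H^{-1})^2\le1$. By (5) and (2),
$$|M_j|^2\le4|G_jz_j|^2/q_j^2\preccurlyeq\vartheta(I+K_j). \tag{15}$$

If $H_0$ is the compression of $H$ to a hyperplane, then
$$\vartheta(H_0)\le4\vartheta(H). \tag{16}$$
Indeed, if the top eigenvalue of $H^{-1}$ is at least half its trace, then $\vartheta(H)\ge\frac14$. Otherwise, interlacing gives $\mathrm{tr}H_0^{-1}\ge\frac12\mathrm{tr}H^{-1}$ and $\mathrm{tr}H_0^{-2}\le\mathrm{tr}H^{-2}$.

Append an independent standard Gaussian row $x^\top$ to $Z$, and mark the enlarged objects by $+$. Let $G^+=(I+K^+)^{-1}$ and $e=e_{n+1}$. Block inversion, (2) and $g(s)\ge(1+s)^{-1}$ give
$$\frac{|G^+e|^2}{(e^\top G^+e)^2}=1+\big|(I+K)^{-1}ZWx\big|^2\preccurlyeq1+\|M\|_F^2.$$
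The law of $G^+$ is invariant under rotations. So the joint law of its spectrum and the left side is unchanged if $e$ is replaced by $\zeta/|\zeta|$, for an independent standard Gaussian vector $\zeta$. By (2), the left side is then $\succcurlyeq n\vartheta(I+K^+)$. Hence
$$n\,\vartheta(I+K^+)\preccurlyeq1+\|M\|_F^2. \tag{17}$$

For the first claim, apply (17) with $w_j=0$. Since $I+K_j$ is a compression of $I+K_j^+$, the claim follows from (15) and (16).

For the second claim, compress $I+K^+$ to the hyperplane orthogonal to $z_j^+$. This removes column $j$, and the other columns remain independent standard Gaussian vectors in dimension $n$. The compression therefore has the same spectral law as $I+K_j$. By (16), (17) and Markov's inequality, $n\vartheta(I+K_j)\preccurlyeq1+v$. Applying (15) completes the proof. ∎
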